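\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\B}{\mathcal B}
\newcommand{\Cs}{\mathcal C}
\newcommand{\TV}{\mathrm{TV}}

\title{Conformal survival intervals from one re-sampled fit: finite-sample coverage and a threshold for sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Piao, Ning and Shen calibrate predictive intervals for right-censored survival times on the original sample after one bootstrap refit, and justify this asymptotically. We show that one randomised fit suffices for finite-sample coverage, and we determine what this reuse of the data costs. Given the fit, the training records form a biased sample. Its shift function is explicit when the fit solves a convex estimating equation perturbed by Gaussian noise. For a known censoring law satisfying positivity, weighting by this function gives coverage exactly $1-\alpha$ \emph{conditionally on the fit}. For an unknown continuous censoring law, independent of survival and covariates, we obtain marginal coverage at least $1-\alpha$ in any dimension, with no held-out data and no positivity condition.

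Let $m$ measure the noise in the fit in units of discarded subjects. With known, bounded censoring weights and a bounded estimating function of fixed dimension, the smallest squared calibration error over unbiased randomisations is asymptotically $v(1/n+R^2/m)$ for $\sqrt n\ll m\le n$. Here $v$ is the variance of the weighted indicator of a fixed target set and $R$ is its correlation with the estimating function. Gaussian noise attains this value, while splitting pays as if $R=1$. In an uncensored log-normal model with $p$ Gaussian covariates and $1\ll m\ll p\ll n$, we find the sharp exponent of the effective calibration size over all fits. Splitting is optimal in order when $p\gg m\log(n/m)$, and Gaussian noise beats it when $p\ll m\log(n/m)$.
\end{abstract}

\section{Introduction}

A prognostic model is usually built once, on a cohort too small to waste, and then used for many patients. Its predictive intervals should be valid for the model that was actually fitted, even if that model is wrong. Ideally, the subjects used to calibrate the intervals should also be available for fitting. Split conformal prediction achieves the first aim by giving up the second.

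Qin et al.\ (2024) pursued both aims for general right-censored data. They refit a working model on a single bootstrap sample and calibrate it on the original sample. They treat censoring as biased sampling with an outcome-dependent shift function, and correct for it with Kaplan--Meier weights. Their guarantee is asymptotic and requires regularity conditions. This leaves two questions. Can one random refit justify calibration on the training data in finite samples? And when is this better than holding data out?

Our starting point is that fitting is itself a form of outcome-dependent biased sampling. Given the fit, the training subjects agree with it better than a new patient would. If the fit is randomised smoothly, the corresponding shift function can be written down and multiplied by the censoring weight. This leads to three groups of results.

\begin{enumerate}
\item \emph{Coverage.} With a known censoring law and positivity, the weights give exact coverage conditionally on the fit. Without censoring, they also constrain every method having this property under exchangeability (Theorem 1). With unknown continuous censoring independent of survival and covariates, a modified product-limit weight gives marginal coverage at least $1-\alpha$ for every $n$ (Theorem 2). For a ridge-penalised Cox model with bounded covariates, we bound the size of the correction (Theorem 3).
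\item \emph{Few parameters.} With known, bounded censoring weights and a bounded estimating function, we give finite-sample lower and upper bounds on the calibration error at a given accuracy of the fit. In fixed dimension, and for noise that is not too small, they show that Gaussian noise is first-order optimal among unbiased randomisations, simultaneously for all fixed target sets (Theorem 4).
\item \emph{Many parameters.} In an uncensored log-normal model with Gaussian covariates, the advantage in effective calibration size disappears at dimension $p\asymp m\log(n/m)$. Well beyond it, no fit improves in order on holding out $m$ subjects (Theorem 5).
\end{enumerate}

We first review the relevant methods. We then present the procedure, its optimality and some extensions. Proofs are in the Appendix.

\section{Preliminaries}

\subsection{Data and notation}

Let $Z_i=(X_i,T_i)$, $i=1,\dots,N=n+1$, be independent with law $F$, where $T_i\le\tau\le\infty$. To predict up to a horizon $\tau$, let $T_i$ denote the minimum of the survival time and $\tau$. The training data $D$ consist of independent records
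\[
O_i=(Y_i,\delta_i,X_i),\qquad Y_i=\min(T_i,C_i),\quad \delta_i=I(T_i\le C_i),\quad i\le n.
\]
We assume that $C$ and $T$ are independent given $X$, and write $G(t|x)=P(C\ge t\mid X=x)$. The new patient has the uncensored record $O_N=(T_N,1,X_N)$. Let $\B$ be the unordered collection of all $N$ records, and let $D_{-j}$ be $\B$ without record $j$. Thus $D_{-N}=D$.

A \emph{fit} is a random element $A$ drawn from a Markov kernel $Q(\cdot|D)$ that does not depend on the order of the records. It represents everything the analyst learns from $D$ before calibration. All spaces are standard Borel. We are interested in
\begin{equation}\label{goal}
P(T_N\in\Cs\mid A)\ge 1-\alpha .
\end{equation}
This is the guarantee of split conformal prediction when $A$ is the fitting fold. It allows the score, the level and the patient subgroup to be chosen after the fit has been seen. It does not condition on all of $D$.

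\subsection{Conformal intervals that reuse the data}

Full conformal prediction (Vovk et al., 2005) refits the model for each candidate outcome. The jackknife+ (Barber et al., 2021) and its bootstrap version (Kim et al., 2020) use many fits and guarantee $1-2\alpha$. Fong and Holmes (2021) approximate refitting by importance sampling, and Bhattacharyya et al.\ (2026) give a correction that provides guarantees for such approximations. These guarantees are marginal over the fit. Closest to our work, Cho and Awan (2026) calibrate a differentially private model on its training data and use privacy to bound the departure from exchangeability. We compute that departure and remove it.

Several ingredients below are known. Conditioning on partial information is the general principle of Barber and Tibshirani (2025), which includes weighted conformal prediction (Tibshirani et al., 2019) and randomised localisation (Hore and Barber, 2025). Theorem 1 applies this principle with the fit as the partial information. Its converse follows the universality argument in Tibshirani et al.\ (2026). The density of a perturbed estimator was used by Chaudhuri et al.\ (2011), Tian and Taylor (2018) and Barber and Janson (2022). Added noise has been compared with splitting in model-based selective inference (Rasines and Young, 2023; Leiner et al., 2025). We are not aware of earlier results on the optimal trade-off under (\ref{goal}).

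\subsection{Conformal inference under censoring}

Cand\`es et al.\ (2023) and Gui et al.\ (2024) obtain lower bounds when every censoring time is recorded. For general right censoring, Sesia and Svetnik (2025) and Farina et al.\ (2025) give doubly robust lower bounds. Yi et al.\ (2025) and Yang and Zhao (2026) prove finite-sample coverage up to a penalty for the error in the estimated weights. Holmes and Marandon (2024) need no censoring model, but give two-sided intervals only for subjects classified as uncensored. The usual construction in this literature calibrates on a held-out fold. Theorem 2 has neither a held-out fold nor a penalty term, under the independent censoring assumption of Qin et al.\ (2024).

\section{Conformal predictive intervals from one re-sampled fit}

\subsection{The procedure}

Let $\ell(\theta;D)$, $\theta\in\mathbb R^p$, be a strongly convex, twice continuously differentiable criterion that is symmetric in the records. An example is the Cox negative log partial likelihood plus $\rho\|\theta\|^2/2$. Denote its gradient and Hessian by $U$ and $H$. In the manner of Parzen et al.\ (1994), we re-sample the estimating equation once:
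\begin{equation}\label{fit}
U(\theta^*;D)=\sqrt m\,W,\qquad W\sim N(0,I_p).
\end{equation}
If $U$ has covariance $nI_p$, then $m=n$ mimics the ordinary bootstrap, and $m\ll n$ perturbs the estimate by much less than its standard error. Since $U(\cdot;D)$ is a diffeomorphism, $\theta^*$ has density
\begin{equation}\label{dens}
k(\theta|D)=(2\pi m)^{-p/2}\exp\{-\|U(\theta;D)\|^2/(2m)\}\det H(\theta;D).
\end{equation}
For now, suppose that $G$ is known.

\begin{itemize}
\item[]{\bf Step 1.} Solve (\ref{fit}) and set $A=\theta^*$.
\item[]{\bf Step 2.} For a candidate time $t$, append the record $O_N=(t,1,X_N)$. Evaluate $k_j=k(A|D_{-j})$ for each uncensored record $j$.
\item[]{\bf Step 3.} Form the weights
\begin{equation}\label{w}
w_j=\frac{\gamma_jk_j}{\sum_{i=1}^N\gamma_ik_i},\qquad \gamma_j=\frac{\delta_j}{G(Y_j|X_j)} .
\end{equation}
\item[]{\bf Step 4.} Compute scores $V_j=V(O_j;\B,A)$. For example, take $V_j=|S(Y_j|X_j;\theta^*)-1/2|$, where $S$ is the working survival function, with its baseline estimated from $\B$.
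\item[]{\bf Step 5.} With an independent uniform variable $\upsilon$, put
\[
\pi(t)=\sum_{j=1}^N w_j\{I(V_j>V_N)+\upsilon I(V_j=V_N)\}.
\]
\item[]{\bf Step 6.} Return $\Cs=\{t:\pi(t)>\alpha\}$.
\end{itemize}

Only Step 1 involves optimisation. A candidate with undefined weights is retained. Taking $\upsilon=1$, or taking the convex hull of $\Cs$ to obtain an interval, can only increase coverage. An equal-tailed version intersects the two sets obtained with scores $\pm S$ at level $\alpha/2$.

Steps 2--6 make sense for any fit. One lets $k_j$ be the density of $Q(\cdot|D_{-j})$ with respect to a measure $\nu$, depending only on $\B$, that dominates these $N$ laws. Their sum always serves. The purpose of (\ref{fit}) is to make $k_j$ computable.

\medskip
\noindent{\bf Theorem 1.} {\it Consider any fit and any score.

(a) Suppose that $G$ is known and $G(T|X)>0$ almost surely. Given $(\B,A)$, the new patient is record $j$ with probability $w_j$. Consequently $P(T_N\in\Cs\mid A)=1-\alpha$ almost surely.

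(b) Suppose that there is no censoring. Let a prediction rule satisfy (\ref{goal}) for every exchangeable law of $Z_1,\dots,Z_N$. Let $\phi_j$ be the probability that the rule, given $D_{-j}$ in random order and the fit, excludes $T_j$ at $X_j$. Then $\sum_jw_j\phi_j\le\alpha$ almost surely. Equality holds if (\ref{goal}) always holds with equality.}

\medskip
\noindent{\bf Remark.} Suppose that the records are distinct and that the fit reveals which of them entered an ordinary bootstrap sample. Then $w_j=0$ for all those records, and the method reduces to out-of-bag splitting. Smooth noise keeps every uncensored record available for calibration.

\subsection{Unknown censoring distribution}

Suppose now that $C$ is independent of $(X,T)$ and has no atoms in $[0,\tau)$. From the $N$ records of Step 2, define $r(t)=\#\{i:Y_i\ge t\}$. Fix an integer $\lambda\ge2$, and for $r(t)\ge\lambda$ put
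\[
\widehat G_\lambda(t)=\prod_{i:\ \delta_i=0,\ Y_i<t}\Big\{1-\frac{\lambda}{r(Y_i)}\Big\}^{1/\lambda}.
\]
The same formula with $\lambda=1$ is the Kaplan--Meier estimate of $G$. Let
\[
\omega_j=\frac{\delta_jI\{r(Y_j)\ge\lambda\}}{N\widehat G_\lambda(Y_j)},\qquad \Omega=\sum_{j=1}^N\omega_j ,
\]
with $\omega_j=0$ when the numerator vanishes. Replace $\gamma_j$ by $\omega_j$ in Step 3, and replace Step 6 by
\begin{equation}\label{set}
\Cs_\lambda=\{t: r(t)<\lambda\}\cup\{t:\pi(t)>\alpha(1-1/\lambda)/\Omega\}.
\end{equation}
Thus times beyond the available follow-up are never excluded.

\medskip
\noindent{\bf Theorem 2.} {\it Let $C$ be independent of $(X,T)$, with no atoms in $[0,\tau)$. Consider any fit and any score.

(a) For every $n$, $\lambda$, $F$ and $G$, we have $P(T_N\in\Cs_\lambda)\ge1-\alpha$.

(b) If $h=P(Y=\tau)>0$, $n\ge2$ and $\lambda=\lceil\sqrt n\rceil$, then
\[
E\big|P(T_N\in\Cs_\lambda\mid A)-(1-\alpha)\big|\le C_hn^{-1/2},
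\]
where $C_h$ depends only on $h$.}

\medskip
Neither part requires stability, a bound on $p$ or a correct working model. Those properties affect only the size of the set. The next result says when the factors $k_j$ change the calibration little.

\medskip
\noindent{\bf Theorem 3.} {\it Assume the conditions of Theorem 2(b) and $\|X\|\le B$. Use (\ref{fit}) with the Cox criterion and ridge parameter $\rho>0$. The events are the records with $\delta_i=1$ and $Y_i<\tau$, and ties are handled by Breslow's rule. Then, at $t=T_N$,
\[
E\sum_{j=1}^N\Big|w_j-\frac{\omega_j}{\Omega}\Big|\le C_h\Big(B\sqrt{\frac{\log N}{m}}+\frac{B^2}{\rho}+\frac1n\Big),
\]
where the sum is read as $0$ when the weights are undefined.}

\medskip
Suppose that $B^2=O(p)$ and $p\log n=o(n)$. We can then choose $m=o(n)$ and $\rho=o(n)$ so that the bound tends to zero. In that case $\pi(T_N)$ is asymptotically the censoring-weighted in-sample rank, the type of statistic used by Qin et al.\ (2024).

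\section{The cost of calibrating on the training data}

Suppose that $G$ is known. Let $\mathcal T_A=\{z:V(z;A)\le q_A\}$ satisfy $F(\mathcal T_A)=1-\alpha$. This is the target set that we would report if $F$ were known. Put
\[
f_A(z)=I(z\notin\mathcal T_A)-\alpha,\qquad \Delta=\sum_{j=1}^Nw_jf_A(Z_j).
\]
Given $(\B,A)$, a rule disagrees with the target about the new patient with probability $\sum_jw_j|\phi_j-I(Z_j\notin\mathcal T_A)|$. For Steps 2--6 with score $V$, this equals $|\Delta|$: the differences all have one sign, and $\sum_jw_j\phi_j=\alpha$. Without censoring, Theorem 1(b) shows that it is at least $|\Delta|$ for every exact rule, and at least $\max(\Delta,0)$ for every conservative rule. We call $(E\Delta^2)^{1/2}$ the \emph{calibration error}.

\subsection{Few parameters}

Let $\psi$ be a vector-valued function of a record, with $\|\psi\|\le B$. It plays the part of the standardised influence function of the working estimator. We say that a fit has \emph{cost at most $m$} if it determines a statistic
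\begin{equation}\label{cost}
\Psi^*=\sum_{i=1}^n\psi(O_i)+\xi,\qquad E(\xi|D)=0,\quad E\xi\xi^\top\preceq mI .
\end{equation}
When $\psi(O)$ has identity covariance, this inflates the variance of the sum by a factor of at most $1+m/n$. For a function $f$ with $E_Ff=0$, define
\[
v(f)=E_F\frac{f(Z)^2}{G(T|X)},\qquad c(f)=E_F\{f(Z)\psi(T,1,X)\},\qquad \Sigma(f)=\frac{v(f)}n+\frac{\|c(f)\|^2}m .
\]

\noindent{\bf Theorem 4.} {\it Suppose that $G$ is known and $G(T|X)\ge g>0$.

(a) Let $\bar f(z)=Ef_A(z)$. Every fit of cost at most $m$ satisfies
\[
E\Delta^2\ge\frac{\Sigma(\bar f)}{1+2/(gn)+2B^2/m}.
\]

(b) If $m\ge B^2$, the fit $A=\sum_{i\le n}\psi(O_i)+\sqrt m\,W$ satisfies, for every choice of target sets,
\[
(E\Delta^2)^{1/2}\le\{E\Sigma(f_A)\}^{1/2}+C_g\big(B^2/m+n^{-2/3}\big),
\]
where $C_g$ depends only on $g$.}

\medskip
The two bounds agree to first order if $m\to\infty$, $B^2\sqrt n=o(m)$ and $E\Sigma(f_A)\sim\Sigma(\bar f)$. The last condition holds for every fixed target set. When $\psi(O)$ has identity covariance, $\|c\|^2=R^2v$, where $R$ is the multiple correlation between $\delta f/G$ and $\psi$. The optimal squared error is then asymptotic to
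\[
v\Big(\frac1n+\frac{R^2}m\Big).
\]
By comparison, holding out $m_0$ random records and rescaling has cost $m=nm_0/(n-m_0)$. Without censoring its squared error is $v/(m_0+1)\sim v(1/n+1/m)$.

Splitting therefore gives no credit for $R<1$. If $R=0$, Gaussian noise with $m=o(n)$ in the above range leaves the estimator first-order unchanged and calibrates as well as $n$ fresh subjects would. For example, $R=0$ in an uncensored accelerated failure time model with centred covariates, when $\psi$ is the slope score and the target is an interval for the error term. If $R=1$, no unbiased randomisation improves on splitting to first order.

\subsection{Many parameters}

We now allow every fit, biased or not. Call $M=1/w_N$ the \emph{effective calibration size}. Without censoring, holding out $m$ records gives $M=m+1$. The reciprocal $1/M$ is the smallest value that the non-randomised $\pi(T_N)$ can take, whatever the score. Moreover, suppose that the target concerns an additional variable, independent of the rest of the record and unused by the fit. Then $E\Delta^2=\alpha(1-\alpha)E\sum_jw_j^2=\alpha(1-\alpha)E(1/M)$.

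Consider the uncensored log-normal model
\[
\log T=X^\top\beta+\varepsilon,\qquad (X,\varepsilon)\sim N(0,I_{p+1}).
\]
Let $\widehat\beta$ be the least squares estimate from $D$, and let $e=\log T_N-X_N^\top\widehat\beta$. In this subsection, a sequence of fits has \emph{cost at most $m$} if it determines an estimate $\beta^*$ with
\begin{equation}\label{acc}
\|\beta^*-\widehat\beta\|^2\le\{1+o_P(1)\}\,mp/n^2 .
\end{equation}

\noindent{\bf Theorem 5.} {\it In this model, let $m$ be an integer with $m\to\infty$ and $p/m\to\infty$, and let $p\le n/2$. Define
\[
\mathcal E=\min\Big\{\log\frac nm,\ \frac{p\,e^2}{2m}\Big\}.
\]

(a) Every sequence of fits of cost at most $m$ satisfies $\log(n/M)\ge\{1-o_P(1)\}\mathcal E$. If also $p/\{m\log(n/m)\}\to\infty$, then $M=O_P(m)$.

(b) Suppose in addition that $p/n\to0$. The following fits have cost at most $m$.
\begin{itemize}
\item[(i)] Holding out $m$ random records gives $M=m+1$.
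\item[(ii)] The least squares version of (\ref{fit}) gives $\log(n/M)\le\{1+o_P(1)\}pe^2/(2m)$.
\item[(iii)] Dropping $\lceil m/\log(n/m)\rceil$ random records, applying (\ref{fit}) to the rest and revealing only $\beta^*$ gives $\log(n/M)=\{1+o_P(1)\}\mathcal E$.
\end{itemize}}

The change occurs at $pe^2=2m\log(n/m)$. If $p\ll m\log(n/m)$, fit (ii) has $M/m\to\infty$ in probability. If $p\gg m\log(n/m)$, nothing beats splitting by more than a constant factor. Fit (iii) shows that the exponent is sharp, but we do not claim that its weights are easy to compute.

The proof of (a) combines a tracing statistic, as in Dwork et al.\ (2015), with a bound on sparse sums of Gaussian vectors. The expression $2m\log(n/m)$ also appears as the threshold in sparse recovery (Donoho and Tanner, 2009).

\section{Several extensions}

\subsection{Site-specific censoring}

Suppose that there are $L$ study sites and that the site is part of $X$. Within each site, let $C$ be independent of $(X,T)$, with no atoms in $[0,\tau)$. Compute $r$ and $\widehat G_\lambda$ within sites, keep the total $N$ in $\omega_j$, and multiply the level in (\ref{set}) by $L^{-1/\lambda}$. Theorem 2(a) then remains true, as shown at the end of its proof.

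\subsection{Remaining survival time}

After seeing the fit, the analyst may choose any set $\mathcal G_A$ of pairs $(x,t)$. An example is the set of patients in a fitted risk group who survive beyond a chosen landmark. Restrict the weights (\ref{w}) to records in $\mathcal G_A$ and renormalise. For known $G$ satisfying positivity, Theorem 1(a) gives $P(T_N\in\Cs\mid A,\ Z_N\in\mathcal G_A)=1-\alpha$.

\subsection{Model building in several rounds}

In each of finitely many rounds $s$, let the analyst choose a function $\psi_s$ in the light of the earlier rounds and observe $A_s=\sum_{i\le n}\psi_s(O_i)+\sqrt m\,W_s$. This covers noisy full-gradient descent for non-convex additive losses, and noisy comparisons of working models. For the whole transcript $A$,
\begin{equation}\label{rounds}
k_j\propto\exp\Big\{-\frac1{2m}\sum_s\Big\|A_s-\sum_{i\le N,\ i\ne j}\psi_s(O_i)\Big\|^2\Big\}.
\end{equation}
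Theorems 1 and 2 apply with no model for how the choices were made, provided that the data were seen only through the $A_s$. Theorem 4(b) also applies, with $\psi$ the stacked vector of the $\psi_s$ and $B$ a deterministic bound on its norm.

\section{Concluding remarks}

A single random refit can justify calibration on the training sample, provided that its randomness is smooth and is reflected in the weights. Conditioning on the fit has a price, and Theorems 4 and 5 identify it in two regimes.

The results have limits. The procedure needs a fit whose density can be evaluated. Exact conditional coverage needs a known censoring law. For an unknown law, the finite-sample guarantee is marginal and requires independent censoring, possibly within sites. Optimality over all prediction rules is established without censoring and for validity under exchangeability. With censoring, Theorem 4 compares all unbiased fits calibrated by (\ref{w}). Theorem 5 concerns one Gaussian model and the quantity $M$, not the length of a particular interval. Neither lower bound applies to methods that seek only marginal coverage. We have not carried out a numerical study.

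\appendix
\section*{Appendix}

\subsection*{Proof of Theorem 1}

Let $E_0$ and $P_0$ refer to the model in which all $N$ records are subject to censoring, so that they are independent and identically distributed. Since $P(\delta=1|X,T)=G(T|X)$, symmetry gives, for measurable $\varphi\ge0$,
\begin{equation}\label{A1}
E\big[\varphi(O_N,\B,A)I\{G(T_N|X_N)>0\}\big]=E_0\frac1N\sum_{j=1}^N\gamma_j\int\varphi(O_j,\B,a)k_j(a)\,\nu(da).
\end{equation}
Replacing $\varphi$ by $\sum_iw_i\varphi(O_i,\B,a)$ leaves the right side unchanged. Under positivity, therefore,
\begin{equation}\label{A2}
E\varphi(O_N,\B,A)=E\sum_jw_j\varphi(O_j,\B,A).
\end{equation}
This is the first claim of (a).

Let $\pi_j$ be the quantity in Step 5 with $V_j$ in place of $V_N$. The randomised probability integral transform gives, for any probability vector $w$,
\begin{equation}\label{A3}
\sum_jw_jP_\upsilon(\pi_j\le u)=\min(u,1),\qquad u\ge0 .
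\end{equation}
Hence $P(T_N\notin\Cs\mid\B,A)=\alpha$, which proves (a).

For (b), fix a collection $\B$ and let $(Z_1,\dots,Z_N)$ be a uniformly random ordering of it. This law is exchangeable. Under it, $A$ has density $N^{-1}\sum_jk_j$, and the miscoverage given $A$ is $\sum_jw_j\phi_j$. The assertion therefore holds for every $\B$ and almost every value of $A$ given $\B$. \hfill$\square$

\subsection*{Proof of Theorem 2}

(a) A time $t$ is excluded only if $r(t)\ge2$, which requires $C_i\ge t$ for some $i\le n$. So the event that $T_N$ is excluded and $G(T_N)=0$ is null, and (\ref{A1}) applies to the miscoverage.

Put $\alpha'=\alpha(1-1/\lambda)$ and $\phi_j(a)=I(\omega_j>0)P_\upsilon(\pi_j\le\alpha'/\Omega)$. If $\Omega=0$, nothing is excluded. Otherwise (\ref{A3}) gives
\begin{equation}\label{A4}
\sum_j\omega_jk_j(a)\phi_j(a)=\min(1,\alpha'/\Omega)\sum_j\omega_jk_j(a).
\end{equation}
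The $\omega_j$ do not depend on $a$, and each $k_j$ integrates to one. Hence $\sum_j\omega_j\int\phi_jk_j\,d\nu\le\alpha'$. For $\omega_j>0$ we have $\gamma_j/N=\omega_j\widehat G_\lambda(Y_j)/G(Y_j)$. By (\ref{A1}),
\begin{equation}\label{A5}
P(T_N\notin\Cs_\lambda)\le\alpha'E_0\max_{j:\omega_j>0}\frac{\widehat G_\lambda(Y_j)}{G(Y_j)} .
\end{equation}

Under $P_0$, condition on all the $Z_i$. Let $\Lambda=-\log G$, and let $N^C(t)$ count the censorings up to time $t$. On $[0,\tau)$, the process $N^C-\int r\,d\Lambda$ is a local martingale (Andersen et al., 1993). Stop at the first time $\varsigma$ with $r(\varsigma+)<\lambda$, and define
\[
\mathcal L(t)=e^{\lambda\Lambda(t\wedge\varsigma)}\prod_{i:\ \delta_i=0,\ Y_i\le t\wedge\varsigma}\{1-\lambda/r(Y_i)\}.
\]
Up to time $\varsigma$ it solves $d\mathcal L=-\mathcal L_-(\lambda/r)(dN^C-r\,d\Lambda)$. It is thus a nonnegative local martingale starting at one, and Ville's inequality gives $P_0(\sup\mathcal L\ge x)\le1/x$.

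When $\omega_j>0$, the ratio in (\ref{A5}) equals $\mathcal L(Y_j-)^{1/\lambda}$. The expectation in (\ref{A5}) is therefore at most
\[
\int_0^\infty\min(1,y^{-\lambda})\,dy=\frac{\lambda}{\lambda-1},
\]
which proves (a). With $L$ sites there is one such process for each site. A union bound replaces the last integral by $\int_0^\infty\min(1,Ly^{-\lambda})\,dy=L^{1/\lambda}\lambda/(\lambda-1)$.

(b) By enlarging $C_h$, we may assume that $\lambda\le hN/4$. Let $\mathcal H=\{r(\tau)\ge hN/2\}$. Chebyshev's inequality gives $P_0(\mathcal H^c)\le4/(hN)$.

Let $\widehat\Lambda=\int dN^C/r$. Use $-x-x^2\le\log(1-x)\le-x$ for $0\le x\le1/2$. On $\mathcal H$, for all $t\le\tau$, this gives
\[
|\log\widehat G_\lambda(t)+\widehat\Lambda(t-)|\le\frac{4\lambda}{h^2N},\qquad \widehat G_\lambda(t)\ge e^{-3/h}.
\]
Also $G(t)\ge h\ge e^{-3/h}$. Apply Doob's inequality to $\widehat\Lambda-\Lambda$, stopped when $r$ falls below $hN/2$, to obtain
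\[
E_0\Big[I_{\mathcal H}\sup_{t<\tau}|\widehat\Lambda(t)-\Lambda(t)|^2\Big]\le\frac{8\log(1/h)}{hN}.
\]
It follows that $E_0[I_{\mathcal H}\sum_j|\omega_j-\gamma_j/N|]\le C_hn^{-1/2}$. The $\gamma_j$ are independent with mean one and bounded by $1/h$, so also $E_0[I_{\mathcal H}|\Omega-1|]\le C_hn^{-1/2}$.

For any measurable set $\mathcal A$ of fits, (\ref{A1}) gives
\[
P(T_N\notin\Cs_\lambda,A\in\mathcal A)-\alpha P(A\in\mathcal A)=E_0\sum_j\frac{\gamma_j}N\int_{\mathcal A}(\phi_j-\alpha)k_j\,d\nu .
\]
The event $\mathcal H^c$ contributes at most $P_0(\mathcal H^c)/h$ in absolute value. On $\mathcal H$, replace $\gamma_j/N$ by $\omega_j$, at a mean cost of $C_hn^{-1/2}$. By (\ref{A4}), the resulting sum is at most
\[
|\min(\Omega,\alpha')-\alpha\Omega|\le|\alpha'-\alpha\Omega|\le1/\lambda+|\Omega-1|
\]
in absolute value. Taking for $\mathcal A$ the set where the conditional miscoverage exceeds $\alpha$, and then its complement, proves (b). \hfill$\square$

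\subsection*{Proof of Theorem 3}

Fix $\B$, and let $q$ be the density (\ref{dens}) computed from all $N$ records. For an event $i$, let $\bar X_i$ and $\mathcal V_i$ be the mean and covariance of the covariates in its risk set, under weights proportional to $\exp(\theta^\top X_l)$. Let $\kappa_{ij}$ be the weight of record $j$ in that set. With sums over events,
\[
U=\sum_i(\bar X_i-X_i)+\rho\theta,\qquad H=\sum_i\mathcal V_i+\rho I .
\]
Put $s_j=I(j\text{ is an event})+\sum_{i\ne j}\kappa_{ij}$. Then $\sum_js_j\le2N$ for every $\theta$. Write a superscript $-j$ for deletion of record $j$. For $i\ne j$,
\[
\bar X_i-\bar X_i^{-j}=\kappa_{ij}(X_j-\bar X_i^{-j}),\qquad
\mathcal V_i\preceq\mathcal V_i^{-j}+\kappa_{ij}(X_j-\bar X_i^{-j})(X_j-\bar X_i^{-j})^\top .
\]
Hence $d_j=U-U^{-j}$ satisfies $\|d_j\|\le2Bs_j$, and $|u^\top d_j|\le2s_j\max_l|u^\top X_l|$ for every vector $u$. Also $H$ is bounded above by $H^{-j}$ plus a positive semidefinite matrix of trace at most $4B^2s_j$. Since $H^{-j}\succeq\rho I$, we get $\log\det H-\log\det H^{-j}\le4B^2s_j/\rho$.

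Under $q$ we have $U(\theta)=\sqrt m\,W$ with $W$ standard normal, and so
\[
\log\frac q{k_j}\le\frac{|W^\top d_j|}{\sqrt m}+\frac{\|d_j\|^2}{2m}+\frac{4B^2s_j}\rho .
\]
Now use three facts: $\TV(k_j,q)\le E_q\min[1,\{\log(q/k_j)\}_+]$; $\min(1,x^2/2)\le x$ for $x\ge0$; and $E\max_l|W^\top X_l|\le B\sqrt{2\log(2N)}$. For every $\B$, they give
\begin{equation}\label{A6}
\frac1N\sum_j\TV(k_j,q)\le\frac{4B\{1+\sqrt{2\log(2N)}\}}{\sqrt m}+\frac{8B^2}\rho .
\end{equation}

Let $a_j=\omega_j/\Omega$ and $\tilde k=\sum_ja_jk_j$, so that $w_j=a_jk_j/\tilde k$. As before we may assume $\lambda\le hN/4$. On $\mathcal H$ we have $\delta_j/N\le\omega_j\le e^{3/h}\delta_j/N$ and $h/2\le\Omega\le e^{3/h}$. Thus $\gamma_j/N\le C_ha_j$ and $a_j\le C_h/N$. Moreover,
\[
\int\sum_j|w_j-a_j|\,\tilde k\,d\theta=2\sum_ja_j\TV(k_j,\tilde k)\le4\sum_ja_j\TV(k_j,q).
\]
Apply (\ref{A1}) and (\ref{A6}), and add $2P_0(\mathcal H^c)/h$ for the complement of $\mathcal H$. \hfill$\square$

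\subsection*{Proof of Theorem 4}

Write $f_j=f_A(Z_j)$ and $\psi_j=\psi(O_j)$. By (\ref{A2}),
\begin{equation}\label{A7}
E(\Delta\chi)=E(f_N\chi)\quad\text{for every square-integrable }\chi=\chi(\B,A).
\end{equation}
Recall that $Z_N$ is independent of $(D,A)$ and that $E_Ff_A=0$.

(a) Let $\bar c=c(\bar f)$ and $\Sigma=\Sigma(\bar f)$. Take
\[
\chi=\frac1n\sum_{j=1}^N\gamma_j\bar f(Z_j)+\frac1m\bar c^\top\Big(\sum_{j=1}^N\psi_j-\Psi^*\Big),
\]
which is a function of $(\B,A)$. It equals $\chi_0+\chi_1$, where
\[
\chi_0=\frac1n\sum_{j\le n}\gamma_j\bar f(Z_j)-\frac{\bar c^\top\xi}m,\qquad
\chi_1=\frac{\gamma_N\bar f(Z_N)}n+\frac{\bar c^\top\psi_N}m .
\]
These two variables are independent. By (\ref{cost}), $E\chi_0=0$ and $E\chi_0^2\le\Sigma$. Also
\[
E\chi_1^2\le\frac{2v(\bar f)}{gn^2}+\frac{2B^2\|\bar c\|^2}{m^2}\le\Sigma\Big(\frac2{gn}+\frac{2B^2}m\Big).
\]
By (\ref{A7}), $E(\Delta\chi)=E(f_N\chi_1)=E\{\bar f(Z_N)\chi_1\}=\Sigma$. The Cauchy--Schwarz inequality proves (a).

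(b) The argument also covers (\ref{rounds}), with $\psi$ and $W$ stacked. Put $b=B^2/m\le1$. Up to a factor free of $j$,
\[
k_j=\exp\{-W^\top\psi_j/\sqrt m-\|\psi_j\|^2/(2m)+\psi_N^\top\psi_j/m\}.
\]
Let $u(s)$ be the probability vector on $j\le n$ proportional to
\[
\gamma_j\exp\{-W^\top\psi_j/\sqrt m-\|\psi_j\|^2/(2m)+s^\top\psi_j\}.
\]
Let $\mu(s)=\sum_ju_j(s)f_j$, and let $\hat c$ be the covariance of $f$ and $\psi$ under $u(0)$. If no training record is uncensored, set $u$, $\mu$ and $\hat c$ to zero; then $w_N=1$ and the bounds below remain true. These objects depend only on $(D,W)$. With $s_N=\psi_N/m$, we have $\Delta=w_Nf_N+(1-w_N)\mu(s_N)$. Taking $\chi=\Delta$ in (\ref{A7}) gives
\begin{equation}\label{A8}
E\Delta^2=E(w_Nf_N^2)+E\{f_N\mu(s_N)\}-E\{w_Nf_N\mu(s_N)\}.
\end{equation}
Write $x=(E\Delta^2)^{1/2}$ and $y=(Ew_N^2)^{1/2}$. Since $|\mu(s_N)-\Delta|\le w_N$, the last term of (\ref{A8}) is at most $yx+y^2$ in absolute value.

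For the middle term, note that $|s_N^\top\psi_j|\le b$ and that $f_A$ has range at most one. Along the segment from $0$ to $s_N$, the second derivative of $\mu$ is a mixed third central moment of $f$ and $s_N^\top\psi$, and is bounded by $b^2$. Thus $|\mu(s_N)-\mu(0)-s_N^\top\hat c|\le b^2/2$. Integrating over $Z_N$ gives
\[
E\{f_N\mu(s_N)\}\le E\{c(f_A)^\top\hat c\}/m+b^2/2 .
\]
Differentiating $u$ along the same segment gives $\|u(s_N)-u(0)\|_1\le b$. Hence $\|w-u(0)\|_1\le b+2w_N$ and $|\mu(0)|\le|\Delta|+b+2w_N$. Therefore
\[
\Big\|\hat c-\sum_jw_jf_j\psi_j\Big\|\le B(|\Delta|+2b+4w_N).
\]
By (\ref{A2}), $E(\sum_jw_jf_j\psi_j\mid A)=c(f_A)$, and this vector has norm at most $B$. Substituting in (\ref{A8}), we obtain
\[
x^2\le\Sigma'+(b+y)x+\tfrac52(b+y)^2,\qquad \Sigma'=E(w_Nf_N^2)+E\|c(f_A)\|^2/m .
\]
Consequently $x\le\sqrt{\Sigma'}+3(b+y)$.

It remains to bound $w_N$. Let $\Gamma=\sum_{j\le N}\gamma_j$. Jensen's inequality gives
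\[
w_N\le\gamma_N\zeta/\Gamma,\qquad \zeta=\sum_j(\gamma_j/\Gamma)\,k_N/k_j .
\]
Here $k_N/k_j=\exp\{W^\top d/\sqrt m+\|d\|^2/(2m)\}$, where $d=\psi_j-\psi_N$ has norm at most $2B$. Each block of $d$ is determined before the corresponding block of $W$ is drawn. Given the records, $k_N/k_j$ therefore has mean at least one and second moment at most $e^{12b}$. So the conditional mean of $(\zeta-1)^2$ is at most $e^{12b}-1\le e^{12}b$.

Next, $\Gamma\ge1$, and $P(\Gamma<n/2)\le\exp(-g^2n/2)$ by Hoeffding's inequality. Together with the variance of $\Gamma$, this gives $E(n/\Gamma-1)^2\le C_g/n$. Thus $\|n\zeta/\Gamma-1\|_2\le C_g(\sqrt b+n^{-1/2})$, and
\[
y\le\frac{C_g}n,\qquad E(w_Nf_N^2)\le\frac{Ev(f_A)}n+\frac{C_g(\sqrt b+n^{-1/2})}n .
\]
Young's inequality $b^{1/4}n^{-1/2}\le b+n^{-2/3}$ completes the proof. \hfill$\square$

\subsection*{Proof of Theorem 5}

We use two standard Gaussian bounds (Davidson and Szarek, 2001). A standard normal vector in $\mathbb R^p$ has norm above $\sqrt p+s$ with probability at most $e^{-s^2/2}$. An $a\times b$ standard normal matrix with $a\ge b$ has all its singular values in $[\sqrt a-\sqrt b-s,\ \sqrt a+\sqrt b+s]$ with probability at least $1-2e^{-s^2/2}$.

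Let $\mathbb S=\sum_{i\le n}X_iX_i^\top$. Given $D$, the residual $e$ is $N(0,1+\|\widehat\beta-\beta\|^2)$. So $|e|$ and $1/|e|$ are $O_P(1)$, and $\mathcal E\to\infty$ in probability.

(a) \emph{The fit leaves a trace of the new patient.} Let $\widehat\beta_N$ be the least squares estimate from all $N$ records. Then $u=\beta^*-\widehat\beta_N$ is a function of $(\B,A)$. With $\eta_0=X_N^\top\mathbb S^{-1}X_N$, the rank-one update formula gives
\[
u=(\beta^*-\widehat\beta)-\frac{\mathbb S^{-1}X_Ne}{1+\eta_0}.
\]
The last term has norm $O_P(\sqrt p/n)$, so $\|u\|\le\{1+o_P(1)\}\sqrt{mp}/n$.

The ratio $\eta_0/(1+\eta_0)$ has the Beta$\{p/2,(n-p+1)/2\}$ law, and so equals $\{1+o_P(1)\}p/n$. Since $X_N$ is independent of $\beta^*-\widehat\beta$, we have $X_N^\top(\beta^*-\widehat\beta)=O_P(\sqrt{mp}/n)=o_P(p/n)$. Therefore
\[
|X_N^\top u|=\{1+o_P(1)\}\,|e|\,p/n .
\]

\emph{Few records can have as large a trace.} Put $\ell_k=\log(N/k)+3$. The number of signed sums of $k$ distinct vectors $X_j$ is at most $2^k\binom Nk\le\exp\{k(\ell_k-1)\}$. By a union bound, with probability at least $1-\exp(-\sqrt p/2)$, all these sums satisfy, for all $k$,
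\[
\Big\|\sum\pm X_j\Big\|\le\sqrt k\,\big(\sqrt p+p^{1/4}+\sqrt{2k\ell_k}\big).
\]
Let $K_j=\#\{i\le N:|X_i^\top u|\ge|X_j^\top u|\}$ and $K=K_N$. Apply the last display to the $K$ records counted by $K_N$, with the signs of $X_i^\top u$. This gives
\[
K|X_N^\top u|\le\|u\|\sqrt K\,\big(\sqrt p+p^{1/4}+\sqrt{2K\ell_K}\big),
\]
and hence
\begin{equation}\label{A9}
|e|\le\{1+o_P(1)\}\Big(\sqrt{m/K}+\sqrt{2m\ell_K/p}\Big).
\end{equation}
Fix $\eta\in(0,1)$. With probability tending to one, either $\sqrt{m/K}\ge\eta|e|/2$ or $\sqrt{2m\ell_K/p}\ge(1-\eta)|e|$. In both cases
\[
\log(N/K)\ge(1-\eta)^2\mathcal E-O_P(1).
\]

\emph{From ranks to weights.} For any thresholds $t_j=t(O_j,\B,A)\ge0$, (\ref{A2}) gives
\begin{equation}\label{A10}
P(w_N\le t_N)=E\sum_jw_jI(w_j\le t_j)\le E\sum_jt_j .
\end{equation}
At most $k$ indices have $K_j\le k$, so $\sum_jK_j^{\eta-1}\le N^\eta/\eta$. Take $t_j=\epsilon N^{-\eta}K_j^{\eta-1}$ to get
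\[
P\{Nw_N\le\epsilon(N/K)^{1-\eta}\}\le\epsilon/\eta .
\]
Thus $\log(n/M)\ge(1-\eta)^3\mathcal E-O_P(1)$. Since $\eta$ is arbitrary, the first claim follows.

Now let $p/\{m\log(n/m)\}\to\infty$. On the event $K\ge m$, the second square root in (\ref{A9}) tends to zero, so $K=O_P(m)$. Taking $t_j=\epsilon I(K_j\le k)/k$ in (\ref{A10}) gives $P(M\ge k/\epsilon)\le\epsilon+P(K>k)$. Hence $M=O_P(m)$.

(b) \emph{Costs.} Drop $m_0\le m$ random records, with design matrix $\mathbb X_0$ and log outcomes $y_0$. Let $\widehat\beta_0$ be the least squares estimate from the rest. Then
\[
\widehat\beta-\widehat\beta_0=\mathbb S^{-1}\mathbb X_0^\top(y_0-\mathbb X_0\widehat\beta_0).
\]
In operator norm, $\|\mathbb S^{-1}\|=\{1+o_P(1)\}/n$ and $\|\mathbb X_0\|\le\{1+o_P(1)\}\sqrt p$. The squared norm of the residual vector is $\{1+o_P(1)\}\chi^2_{m_0}$. So $\|\widehat\beta-\widehat\beta_0\|^2$ satisfies the bound (\ref{acc}) when $m_0=m$, and is $o_P(mp/n^2)$ when $m_0=o(m)$.

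The perturbation (\ref{fit}) adds $\sqrt m\,\mathbb S_0^{-1}W$, where $\mathbb S_0$ is the Gram matrix of the retained records. Its squared norm is $\{1+o_P(1)\}mp/n^2$. All three fits therefore have cost at most $m$. In (i) the fit is the retained sample, and the weights are uniform on the other $m+1$ records.

\emph{Fit (ii).} Let $\bar k=N^{-1}\sum_jk_j$, which is the density of $\beta^*$ given $\B$. Let $q$ be the density (\ref{dens}) computed from all $N$ records. Since $E\{q(\beta^*)/\bar k(\beta^*)\}\le1$,
\[
Nw_N=k_N/\bar k=O_P(1)\,k_N/q .
\]
Put $e^*=\log T_N-X_N^\top\beta^*=e+o_P(1)$. The gradient from all $N$ records at $\beta^*$ is $\sqrt m\,W-X_Ne^*$. Adding a record increases the determinant in (\ref{dens}). Hence
\[
\log\frac{k_N}q\le\frac{|e^*||W^\top X_N|}{\sqrt m}+\frac{e^{*2}\|X_N\|^2}{2m}=\{1+o_P(1)\}\frac{pe^2}{2m},
\]
because $W^\top X_N=O_P(\sqrt p)$ and $p/m\to\infty$.

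\emph{Fit (iii).} Suppose that the fit is enlarged by further information, giving weights $w_j'$. By (\ref{A2}) for the enlarged fit, $E(w_N/w_N')\le E\sum_jw_j=1$. So $w_N=O_P(w_N')$.

Revealing the retained records gives $w_N'=1/(m_0+1)$, where $m_0=\lceil m/\log(n/m)\rceil$. Thus $\log(n/M)\le\{1+o_P(1)\}\log(n/m)$. Revealing instead the dropped records leaves the situation of (ii) with $N-m_0$ records. Thus $\log(n/M)\le\{1+o_P(1)\}pe^2/(2m)$. These two bounds and (a) prove (iii). \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Barber, R.~F., Cand\`es, E.~J., Ramdas, A. and Tibshirani, R.~J. (2021). Predictive inference with the jackknife+. \emph{Ann. Statist.} 49.

Barber, R.~F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50.

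Barber, R.~F. and Tibshirani, R.~J. (2025). Unifying different theories of conformal prediction. arXiv:2504.02292.

Bhattacharyya, A., Zhang, B. and Barber, R.~F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.

Cand\`es, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. \emph{J. R. Stat. Soc. B} 85.

Chaudhuri, K., Monteleoni, C. and Sarwate, A.~D. (2011). Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.} 12.

Cho, Y.~H. and Awan, J. (2026). Beyond data splitting: full-data conformal prediction by differential privacy. arXiv:2603.07522.

Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1. North-Holland.

Donoho, D.~L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22.

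Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. \emph{FOCS}.

Farina, R., Tchetgen Tchetgen, E.~J. and Kuchibhotla, A.~K. (2025). Doubly robust and efficient calibration of prediction sets for right-censored time-to-event outcomes. arXiv:2501.04615.

Fong, E. and Holmes, C. (2021). Conformal Bayesian computation. \emph{NeurIPS} 34.

Gui, Y., Hore, R., Ren, Z. and Barber, R.~F. (2024). Conformalized survival analysis with adaptive cut-offs. \emph{Biometrika} 111.

Holmes, C. and Marandon, A. (2024). Two-sided conformalized survival analysis. arXiv:2410.24136.

Hore, R. and Barber, R.~F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. \emph{J. R. Stat. Soc. B} 87.

Kim, B., Xu, C. and Barber, R.~F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. \emph{NeurIPS} 33.

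Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.

Parzen, M.~I., Wei, L.~J. and Ying, Z. (1994). A resampling method based on pivotal estimating functions. \emph{Biometrika} 81.

Qin, J., Piao, J., Ning, J. and Shen, Y. (2024). Conformal predictive intervals in survival analysis: a re-sampling approach. arXiv:2408.06539.

Rasines, D.~G. and Young, G.~A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110.

Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. \emph{ICML}, PMLR 267.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46.

Tibshirani, R.~J., Barber, R.~F., Cand\`es, E.~J. and Ramdas, A. (2019). Conformal prediction under covariate shift. \emph{NeurIPS} 32.

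Tibshirani, R.~J., Barber, R.~F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

Yang, S. and Zhao, W. (2026). When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602.

Yi, M., Xiao, Z., Wang, H.~J. and Tang, Y. (2025). Survival conformal prediction under random censoring. \emph{Stat} 14, e70052.
\par}

\end{document}
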